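# Solving Subset Sum in Quasi-Polynomial Time When the Bellman Function Has Few Linear Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical algorithm stores the linear pieces of a Bellman function instead of its values. We ask whether a final function with few pieces is enough to make the problem easy. We answer this for the investment problem with indivisible projects and a common rate of return, that is, for Subset Sum. Suppose that the attainable amounts up to the budget form $k$ intervals of consecutive integers. If the $n$ projects are taken in non-decreasing order, then every stage has $(2nk)^{O(\log^2 2k)}$ pieces, however many amounts are attainable. Under the Exponential Time Hypothesis, no algorithm has the running time $(L+k)^{o(\log(L+k))}$, where $L$ is the input length. If a project may receive either nothing or any amount from a given interval, the problem is NP-hard already for polynomially bounded $k$.

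## 1 Introduction

In the project investment problem of Gafarov, Dolgui, Lazarev and Werner [1], an integer budget $A>0$ is divided among $n$ projects. Project $j$ returns the profit $f_j(x_j)$ for the integer amount $x_j\ge 0$, where $f_j$ is piecewise linear. One maximizes $\sum f_j(x_j)$ subject to $\sum x_j\le A$. The optimal profit $F(t)$ for the budgets $t=0,\dots,A$ is the *Bellman function*. Throughout, $[u,v]$ denotes an interval of integers. The *number of pieces* of $F$ is the least number of intervals that partition $[0,A]$ and on each of which $F$ is affine.

The graphical algorithm (GrA) of [1], which goes back to [2], adds one project at a time and stores the pieces of the current Bellman function. The time bound in [1] depends on the largest number of pieces stored at any stage. Our aim is a bound in terms of the final function alone.

We study indivisible projects with a common rate of return. This is the Subset Sum problem with positive integers $a_j$:

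$$\text{maximize }\sum_{j=1}^n x_j\quad\text{s.t.}\quad \sum_{j=1}^n x_j\le A,\qquad x_j\in\{0,a_j\}. \tag{1}$$

Let $S$ be the set of attainable totals, and let $k$ be the number of maximal intervals of $S\cap[0,A]$. Then $F$ has between $k$ and $2k$ pieces.

The dynamic programming algorithm (DPA) [3] solves (1) in $O(nN)$ time, where $N=|S\cap[0,A]|$. Faster output-sensitive algorithms are given in [4, 5]. They also pay for each attainable total, and $N$ can be exponential in $n$ even for $k=3$. The algorithms for dense instances [6, 7] exploit a long central interval of $S$, but require amounts that are polynomially bounded in $n$. We know of no earlier non-trivial bound in terms of $n$ and $k$.

A related problem is Interval Subset Sum [8], in which a funded project has a minimal and a maximal amount:

$$\text{maximize }\sum_{j=1}^n x_j\quad\text{s.t.}\quad \sum_{j=1}^n x_j\le A,\qquad x_j\in\{0\}\cup[l_j,u_j]. \tag{2}$$

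We use $S$ and $k$ in the same sense for (2).

The closest earlier results concern Pareto sets. Bökler et al. [9] proved that the bicriteria shortest path problem has no output-polynomial algorithm unless P = NP. Nikoleit et al. [10] found knapsack instances whose intermediate Pareto sets exceed the final one by a factor superpolynomial in $n$. These papers count individual points. For (1), that count never decreases from one stage to the next, whereas the number of pieces can collapse.

With $L$ denoting the input length, we prove the following.

- For (1), with the projects in non-decreasing order, every stage of the GrA has at most $(3nk)^{(\lceil\log_2k\rceil+2)^2}$ intervals (Theorem 1). So (1) is solvable in time quasi-polynomial in $L+k$, and in polynomial time for each fixed $k$.
- There are instances of (1) on which some stage has $(L+k)^{\Omega(\log(L+k))}$ intervals (Theorem 2).
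- Under the Exponential Time Hypothesis (ETH), no algorithm solves (1) in time $(L+k)^{o(\log(L+k))}$. Problem (2) is NP-hard even for polynomially bounded $k$ (Theorem 3).

Thus, under ETH, problem (1) with polynomially many pieces is neither polynomially solvable nor NP-hard. The exponents in our upper and lower bounds differ by a logarithmic factor, which we do not remove.

Section 2 gives the Bellman equations, and Section 3 analyzes the GrA. Section 4 contains examples. The lower bounds for arbitrary algorithms are proved in Section 5.

## 2 Dynamic programming algorithm

Delete all projects with $a_j>A$ and number the others so that $a_1\le\dots\le a_n$. Let $S_j$ be the set of subset sums of $a_1,\dots,a_j$, and let $\sigma_j=a_1+\dots+a_j$. The Bellman equations for (1) are

$$S_0=\{0\},\qquad S_j=S_{j-1}\cup(a_j+S_{j-1}),\qquad F_j(t)=\max(S_j\cap[0,t]).$$

We have $S=S_n$ and $F=F_n$. Complementation and the order of the projects give

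$$S_j=\sigma_j-S_j,\qquad S_j\subseteq S,\qquad S\cap[0,a_j]=S_j\cap[0,a_j]. \tag{3}$$

A *block* of a finite set $T\subset\mathbb Z$ is a maximal interval contained in $T$. A *gap* is the interval between two successive blocks. We write $\beta(T)$ for the number of blocks, so that $k=\beta(S\cap[0,A])$.

**Lemma 1** *If $0\in T\subseteq[0,A]$, then the function $t\mapsto\max(T\cap[0,t])$ has at least $\beta(T)$ and at most $2\beta(T)$ pieces.*

**Proof.** The function equals $t$ on each block and is constant from the end of a block until the next one begins. This gives the upper bound. If $t>0$ begins a block, the increments at $t-1$ and at $t$ are $0$ and at least $2$. Hence no piece contains $t-2,t-1,t$, and so no piece contains the first elements of two blocks. □

## 3 Graphical algorithm

By Lemma 1, storing the pieces of $F_j$ amounts to storing the blocks of $S_j\cap[0,A]$. We use the following form of the GrA.

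**Graphical algorithm**

1. Sort the projects as in Section 2. Let the list $\mathcal B_0$ consist of the interval $[0,0]$.
2. FOR $j:=1$ TO $n$ DO
   - 2.1. Merge $\mathcal B_{j-1}$ with its translate by $a_j$, in the order of the left end points.
   - 2.2. Cut off everything above $A$ and join overlapping or adjacent intervals. Call the result $\mathcal B_j$.
3. Return the largest element of the last interval of $\mathcal B_n$, and find a solution by backtracking.

Stage $j$ takes $O(|\mathcal B_{j-1}|)$ additions and comparisons. The difficulty in bounding the lists is that later projects can fill the gaps of $S_j$. We show that these gaps lie inside mirror images of few gaps of $S$, and that the images can be subdivided at only $O(\log k)$ scales. A growth inequality for $S$ then limits the subdivision.

Put $\lambda=\lceil\log_2k\rceil+1$. An index $c\in[0,n-1]$ is a *cut* if $a_{c+1}\ge\sigma_c+2$. Let $c_1<\dots<c_q$ be the cuts. For $1\le r\le q$, put

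$$C_r=S_{c_r},\qquad p_r=\sigma_{c_r}+1,\qquad b_r=a_{c_r+1}.$$

Also put $c_{q+1}=n$ and $b_0=1$. Then $p_1<b_1<p_2<\dots<p_q<b_q$. The role of such indices in the structure of subset sums has been known since Kakeya [11].

**Lemma 2** *(a) If $0\le r\le q$ and $j\le c_{r+1}$, then successive elements of $S_j$ differ by at most $b_r$.*

*(b) For $1\le r\le q$, we have $S\cap[0,b_r-1]=C_r$ and $\beta(C_r)<k$.*

*(c) We have $q\le\lambda$.*

**Proof.** (a) Use induction on $j$, and let $u<v$ be successive elements of $S_j$. If $v\le\sigma_{j-1}$ or $u\ge a_j$, the claim follows from that for $S_{j-1}$ or its translate. Otherwise $u\ge\sigma_{j-1}$ and $v\le a_j$, because $\sigma_{j-1}$ and $a_j$ belong to $S_j$. Then $v-u\le a_j-\sigma_{j-1}$. This is at most $1$ unless $j-1=c_i$ for some $i\le r$, and in that case it is at most $b_i\le b_r$.

(b) A total below $b_r$ uses only the first $c_r$ projects. The element $b_r\le A$ begins a further block of $S$.

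(c) The set $C_{r+1}$ begins with $C_r$, followed by the missing integer $p_r$. By symmetry, it ends with a mirror image of this pattern. Its largest element is at least $p_r-1+b_r\ge2p_r$, so the two copies of $C_r$ share no block. Thus $\beta(C_{r+1})\ge2\beta(C_r)$. If $q\ge1$, then (b) gives $2^{q-1}<k$. □

For $t\ge0$, let $N(t)=|S\cap[0,\min\{t,A\}]|$.

**Lemma 3** *We have $N(2t)\le3nk\,N(t)$ for every integer $t\ge0$.*

**Proof.** We may assume $t<A$. Let $B=S\cap[0,t]$, and take $z\in S$ with $t<z\le2t$. Add the amounts in a representation of $z$ one by one. Let $u$ be the last partial sum not exceeding $t$, and let $a_i$ be the next amount. Then $u\in B$ and $z-u-a_i\in B$. Hence $N(2t)\le|B|+n|B+B|$.

The set $B$ has at most $k$ blocks, and $|I+J|<|I|+|J|$ for intervals $I,J$. Summing over all ordered pairs of blocks gives $|B+B|\le2k|B|$. □

The ratio $b_r/p_r$ can be arbitrarily large. What matters is its truncated version

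$$\rho_r=\max\left\{1,\ \frac{\min\{b_r,N(A)\}}{p_r}\right\}.$$

**Lemma 4** *We have $\rho_1\cdots\rho_q\le(3nk)^{\lambda^2}$.*

**Proof.** The possibly empty intervals $V_r=[p_r+1,\min\{b_r,N(A)\}]$ are pairwise disjoint, and

$$\rho_r=\prod_{v\in V_r}\frac{v}{v-1}.$$

Take $v\in V_r$ and let $z\le A$ be the $v$-th smallest element of $S$. Since $N(b_r-1)=|C_r|\le p_r<v$, we have $z\ge b_r$. Let $i\ge r$ be the largest index with $b_i\le z$.

By Lemma 2, the sets $S$ and $S_{c_{i+1}}$ agree on $[0,z]$, and successive elements there differ by at most $b_i$. At most $k-1$ of these differences exceed $1$. Since $v\le b_r\le b_i$, we get

$$z\le v+(k-1)b_i\le kb_i.$$

So every $v\in V_1\cup\dots\cup V_q$ satisfies $N(b_i-1)<v\le N(kb_i)$ for some $i$. All factors $v/(v-1)$ exceed $1$, and therefore

$$\rho_1\cdots\rho_q\le\prod_{i=1}^q\frac{N(kb_i)}{N(b_i-1)}.$$

As $b_i\ge2$, we have $kb_i\le2^\lambda(b_i-1)$. By Lemma 3, each of the $q\le\lambda$ quotients is at most $(3nk)^\lambda$. □

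Now fix a stage $j\ge1$ and let

$$E=\{e\in[1,A]:\ e-1\in S_j,\ e\notin S_j\}.$$

Then $|\mathcal B_j|\le|E|+1$. Define $w_0=1$ and $w_r=8k^2\rho_rw_{r-1}$.

**Lemma 5** *If $r=0$ or $c_r\le j$, then every interval of $b_r$ integers contains at most $w_r$ elements of $E$.*

**Proof.** We use induction on $r$. The case $r=0$ is clear. Let $r\ge1$ and let $W$ be such an interval. Write $S_j=C_r+Z$, where $Z\subseteq S$ is the set of subset sums of $a_{c_r+1},\dots,a_j$. For each $e\in E\cap W$, choose $z(e)\in Z$ with $e-1-z(e)\in C_r$. Then $e-p_r\le z(e)<e$.

Divide $\mathbb Z$ into *cells* of $p_r$ consecutive integers. An interval of $x$ integers meets at most $x/p_r+2$ cells. The points $z(e)$ lie in one interval of $b_r+p_r$ integers, and also in the $k$ blocks of $S\cap[0,A]$. So the number of cells that they occupy is at most

$$\min\{b_r/p_r+3,\ N(A)/p_r+2k\}\le4k\rho_r.$$

Consider one occupied cell, and let $z^-$ and $z^+$ be the smallest and the largest point $z(e)$ in it. Each corresponding $e$ lies in $[z^-,z^++p_r]$. Apart from its last point, this interval is covered by $z^-+[0,p_r-1]$ and $z^++[0,p_r-1]$.

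We have $z^\pm+C_r\subseteq S_j$ and $e\notin S_j$. So either $e=z^++p_r$, or $e$ lies in a gap of $z^-+C_r$ or of $z^++C_r$. By Lemma 2, there are at most $2(k-2)$ such gaps, each with fewer than $b_{r-1}$ integers. Hence the cell accounts for at most $1+2(k-2)w_{r-1}\le2kw_{r-1}$ elements. Multiplying by the number of cells proves the claim. □

**Theorem 1** *For every instance of (1) and every $j$,*

$$\beta(S_j\cap[0,A])\le(3nk)^{(\lceil\log_2k\rceil+2)^2}.$$

*Consequently, the GrA finds the Bellman function on $[0,A]$ and an optimal solution with $(2nk)^{O(\log^2 2k)}$ additions and comparisons. It does not need to know $k$.*

**Proof.** Let $r$ be the number of cuts smaller than $j$, so that $j\le c_{r+1}$. By (3) and Lemma 2(a), the set $S\cap[0,a_j]$ has at most $k-1$ gaps, each with fewer than $b_r$ integers.

Take $e\in E$ with $e\ne\sigma_j+1$, and let $i\le j$ be the smallest index with $e\le\sigma_i$. Then $0\le\sigma_i-e<a_i$. Since $e\notin S_i$, relations (3) give first $\sigma_i-e\notin S_i$ and then $\sigma_i-e\notin S$. Thus $e\in\sigma_i-J$ for a gap $J$ of $S\cap[0,a_j]$.

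There are fewer than $nk$ intervals $\sigma_i-J$, and Lemma 5 applies to each. Together with Lemmas 2(c) and 4, this yields

$$|\mathcal B_j|\le2+nk\,w_r\le2+nk(8k^2)^\lambda(3nk)^{\lambda^2}\le(3nk)^{(\lambda+1)^2}.\qquad\square$$

A project that accepts every amount in $[0,u]$ can be replaced by $O(\log 2u)$ indivisible ones, using the usual binary splitting [12]. This gives two consequences. The first is an approximation algorithm whose running time is governed by the long gaps only.

**Corollary 1** *Consider (1) and an integer $\delta\in[1,A]$. If exactly $k_\delta-1$ gaps of $S\cap[0,A]$ have more than $\delta$ integers, then a feasible solution within $\delta$ of the optimum can be found in time $(Lk_\delta)^{O(\log^2 2k_\delta)}$.*

**Proof.** Add a project that accepts every amount in $[0,\delta]$. The new instance has $k_\delta$ blocks. Solve it by Theorem 1 and drop the added project. □

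**Corollary 2** *Suppose that every project is either indivisible with a positive profit, or has a concave, non-decreasing, piecewise linear profit function with $f_j(0)=0$ and integer break points, which is constant after the last one. Let the indivisible projects have at most $d$ different rates of return, and let $A$ suffice to fund all projects fully. If $F$ has $p$ pieces, it can be computed in time $(Lp)^{O(d+\log^2 2p)}$.*

**Proof.** Regard each segment of positive slope of a concave function as a separate divisible project. Let $\varrho$ be one of the $d$ rates. Let $S^\varrho$ be the set of totals of the projects with rate $\varrho$, and let $t_\varrho$ be the amount needed to fund all projects of higher rate.

The function $F(t)-\varrho t$ attains its maximum exactly on $t_\varrho+S^\varrho$. Indeed, the maximum requires full funding of all higher rates, no funding of lower rates, and no unused budget. Within one piece, the maximum is attained nowhere, at one point, or everywhere. So $\beta(S^\varrho)\le p$, and Theorem 1 applies to $S^\varrho$.

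There are at most $p^d$ ways to choose one block from each set $S^\varrho$. For a fixed choice, the best profit is a concave function of the budget with $O(L)$ pieces. It is found by paying for the lower ends of the blocks and spending the rest greedily. The function $F$ is the pointwise maximum of these functions, and this maximum can be computed in time polynomial in their total description length. □

## 4 Examples

Consider the amounts $2,2,2,2,3,8,16$ and $A=35$. The last four lists are shown in Table 1.

Table 1: Lists built by the GrA

| $j$ | $\mathcal B_j$ |
|---|---|
| 4 | $\{0\},\{2\},\{4\},\{6\},\{8\}$ |
| 5 | $\{0\},[2,9],\{11\}$ |
| 6 | $\{0\},[2,17],\{19\}$ |
| 7 | $\{0\},[2,33],\{35\}$ |

The number of blocks drops at stage 5. If we append $32,64,\dots$ and take $A=\sigma_n$, the DPA needs exponentially many states, while $k$ remains $3$.

We now construct instances in which the drop is superpolynomial. They use a set with a long solid middle part and with gaps at many scales near its left end.

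Let $K\ge4$, $m\ge2$ and $\kappa\ge1$ be integers. Put

$$V=\tfrac32K(K+1),\qquad U=V-2K+1,\qquad \varphi_r=K\sum_{i=0}^{r-1}U^i,$$

$$I_r=[\varphi_r,\varphi_r+U^r-1],\qquad\varphi=\varphi_m,\qquad\Lambda=2^\kappa U^m+2\varphi-1.$$

Since $U>K^2$, we have $\varphi_r<U^r/K$. A *base set* $P$ is the set of totals of one of the following two families of projects.

- **Type I.** The projects are indivisible. Level $r\in[0,m-1]$ has the amounts $KU^r,(K+1)U^r,\dots,2KU^r$. There are further amounts $2^iU^m$ for $0\le i<\kappa$. Let $P_r$ be the set of totals of the levels below $r$.
- **Type II.** The projects are as in (2). For $1\le r<m$, project $r$ accepts $\{0\}\cup I_r$. Let $P_r$ be the set of totals of the first $r$ projects. A last project accepts $\{0\}\cup[\varphi,\Lambda-\max P_{m-1}]$.

In both cases $P_0=\{0\}$. Type I is a finite version of the multigeometric series studied in [13].

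**Lemma 6** *For both types, $[\varphi,\Lambda-\varphi]\subseteq P\subseteq[0,\Lambda]$, and for $0\le r<m$,*

$$I_r\subseteq P_r=P\cap[0,KU^r-1],\qquad\max P_r<2U^r. \tag{4}$$

*For type I, we have $P=\Lambda-P$ and $\beta(P)\le3\cdot5^m$. For type II, we have $[\varphi,\Lambda]\subseteq P$, $\beta(P)\le m+1$, and $[\varphi_r,\max P_r]\subseteq P_r$ for $r<m$.*

**Proof.** Consider type I. The sums of $j$ distinct numbers from $[K,2K]$ fill the interval $[jK+\binom j2,\,2jK-\binom j2]$. For $1\le j<K$, this interval touches or overlaps the next one, because $j^2-1\le(j-1)K$. So the subset sums of $[K,2K]$ form the set

$$D=\{0\}\cup[K,K+U-1]\cup\{V\},$$

and $P_{r+1}=P_r+U^rD$. Expansion in base $U$ gives $I_r\subseteq P_r$, and $\max P_r=U^r-1+2\varphi_r$. For $r<m$, all amounts not used in $P_r$ are at least $KU^r$. This proves (4). Since $P=P_m+U^m[0,2^\kappa-1]$, we also obtain the two inclusions for $P$ and $\max P=\Lambda$. Symmetry follows by complementation.

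For an interval $J$, the set $P_r+U^rJ$ is the union of the interval $I_r+U^rJ$ with the first and the last copy of $P_r$. The other copies lie inside this interval because $\varphi_r<U^r$. Hence $\beta(P_{r+1})\le4\beta(P_r)+1$ and $\beta(P)\le2\beta(P_m)+1\le3\cdot5^m$.

Consider type II. By induction, $\max P_r<2U^{r-1}+\varphi_r+U^r\le2U^r$. Since $\max P_{r-1}<|I_r|$, the set $P_{r-1}+I_r$ is an interval. Thus $P_r=P_{r-1}\cup[\varphi_r,\max P_r]$, and likewise $P=P_{m-1}\cup[\varphi,\Lambda]$. All claims follow, since $\varphi_{r+1}\ge KU^r$. □

The gaps of $P$ test $m-1$ digits at once.

**Lemma 7** *Let $z=3\sum_{r=0}^{m-2}d_rU^r$, where the integers $d_r$ are not all zero and $3|d_r|<K$. Then $z\notin P$ and $z-1\notin P$.*

**Proof.** Let $r$ be the largest index with $d_r\ne0$. Then $|z-3d_rU^r|\le\varphi_r<U^r$. So either $z<0$ or $2U^r<z<KU^r$, and (4) applies. □

Let $\Sigma$ be the set of subset sums of some positive integers. Call $z\in\Sigma$ *exposed* if there is no $z'\in\Sigma$ with $\varphi\le z-z'\le\Lambda-2\varphi$.

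**Lemma 8** *Suppose that $\Sigma$ is covered by $x$ intervals of at most $\Lambda-2\varphi$ integers each. Let $Q\subseteq\Sigma+P$ contain $z+p$ for all exposed $z$ and all $p\in P\cap[0,\varphi]$. Then $\beta(\Sigma+P)\le2(x+\beta(Q))$.*

**Proof.** The set $W=Q\cup(\Sigma+[\varphi,\Lambda-\varphi])$ lies in $\Sigma+P$ and has at most $x+\beta(Q)$ blocks. If $z$ is not exposed and $0\le p\le\varphi$, then $z+p\in z'+[\varphi,\Lambda-\varphi]$. So $W$ contains every $z+p$ with $z\in\Sigma$, $p\in P$ and $p\le\Lambda-\varphi$.

For type I, both $\Sigma$ and $P$ are symmetric, so $\Sigma+P$ is the union of $W$ and its mirror image. For type II, we have $\Sigma+P=Q\cup(\Sigma+[\varphi,\Lambda])$. □

**Theorem 2** *For every $m\ge2$, there is an instance of (1) with $L+k\le2^{O(m)}$ on which the GrA builds a list of at least $2^{m(m-1)}$ blocks.*

**Proof.** Take type I with $K=3\cdot2^m$ and $\kappa=1$, so that $\Lambda>20\varphi$. Let $s_1,\dots,s_\nu$ be the $\nu=m(m-1)$ numbers $3\cdot2^iU^r$ with $0\le i<m$ and $0\le r\le m-2$. Their subset sums form a set $Z\subseteq[0,\varphi]$ of $2^\nu$ elements.

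Put $w=\lceil\Lambda/2\rceil$. Add $2\nu$ *medium* projects, namely the amounts $3w+s_i$ and $\nu$ copies of $3w$. Add two *large* projects of amount $4w$, and let $A=\sigma_n$. The large projects come last in the sorted order.

In $S_{n-2}$, the totals with $j$ medium projects lie in $3wj+[0,\Lambda+\varphi]$. These ranges are neither overlapping nor adjacent. For $j=\nu$, the totals form the set $3w\nu+Z+P$. By Lemma 7, we have $z-1\notin Z+P$ for every $z\in Z$. Hence $S_{n-2}$ has at least $2^\nu$ blocks.

Now let $\Sigma$ be the set of totals of the medium and large projects. It is covered by $O(\nu)$ intervals of $\varphi+1$ integers. Replacing a large project by a medium one, or three medium projects by the two large ones, lowers a total by an amount in $[w-\varphi,w+\varphi]\subseteq[\varphi,\Lambda-2\varphi]$.

One of these exchanges is possible unless all medium projects or at most two of them are used. So only $O(\nu^2)$ totals are exposed. Let $Q$ be the union of the sets $z+P$ over these totals. Lemma 8 gives $k=O(\nu^25^m)$. There are $2^{O(m)}$ amounts of $O(m^2)$ bits each, so $L\le2^{O(m)}$. □

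## 5 Lower bounds for arbitrary algorithms

We will hide a hard instance at a single budget value and cover all nearby values by simple solutions. Leaving one small window between two covering solutions is the idea of the shortest path reduction in [9]. There, the graph makes the alternatives mutually exclusive. Here all projects can be combined freely, and exclusion has to be enforced by the amounts.

First we cover a neighborhood of a point, but not the point itself, by few copies of $P$.

**Lemma 9** *For a base set $P$ of either type, one can construct a set $G\subseteq[-\varphi,\varphi]$ with $|G|\le2m(K+1)$ such that $0\notin G+P$ and $G+P$ contains every other element of $[-U^{m-1},2\varphi]$.*

**Proof.** Let $O_r=\{iU^j:0\le i\le K,\ 0\le j<r\}$. The intervals $iU^j+I_j$ with $0\le i\le K$ cover $[\varphi_j,\varphi_{j+1}]$. Therefore $O_r+P_{r-1}\supseteq[0,\varphi_r]$ for $1\le r\le m$. Put $p=\max P_{m-1}$ and

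$$G=(1+O_m)\cup(-1-p-O_{m-1}).$$

The positive elements of $G$ are at most $1+KU^{m-1}\le\varphi$. The negative elements $g$ satisfy $p<-g<KU^{m-1}$. Hence $0\notin G+P$ by (4). Also, $1+O_m+P$ contains $[1,\Lambda-\varphi]\supseteq[1,2\varphi]$.

It remains to show that $P_{m-1}-O_{m-1}\supseteq[p-U^{m-1}+1,p]$. For type II, this interval lies in $P_{m-1}$ by Lemma 6. For type I, reflect the inclusion

$$P_{m-1}+O_{m-1}\supseteq[0,\varphi_{m-1}]\cup I_{m-1}\supseteq[0,U^{m-1}-1]$$

by $z\mapsto p-z$ and use $P_{m-1}=p-P_{m-1}$. □

The next lemma is the main construction. It isolates a prescribed set of totals in one place and leaves only few other totals exposed.

**Lemma 10** *There is a polynomial $\Pi$ with the following property. Let $s_1,\dots,s_\nu,g_1,\dots,g_M$ be integers with $\nu,M\ge1$, and put $h=\nu+M$. Let $Z$ consist of all subset sums of $s_1,\dots,s_\nu$ and of the single numbers $g_1,\dots,g_M$. Let $\mu>\sum|s_i|+\sum|g_i|$ and $\Lambda\ge\mu\Pi(h)$ be integers. Then one can construct in polynomial time an integer $t_0$ and at most $\Pi(h)$ positive integers whose set $\Sigma$ of subset sums has the following properties.*

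*(a) $\Sigma\cap[t_0-\Lambda,t_0+\mu]=t_0+Z$.*

*(b) $\Sigma$ is covered by $\Pi(h)$ intervals of $2\mu$ integers each.*

*(c) For all but at most $\Pi(h)$ elements $z\in\Sigma\setminus(t_0+Z)$, there is $z'\in\Sigma$ with $\mu\le z-z'\le\Lambda-2\mu$.*

**Proof.** It suffices to construct integers of arbitrary sign. Deleting zeros and replacing the other integers by their absolute values only translates $\Sigma$.

*Construction.* Each item has a *label* in $\mathbb Z^2$ and an integer *shift*. Its value is $\Phi(\text{label})+\text{shift}$, where the linear map $\Phi:\mathbb Z^2\to\mathbb Z$ is defined below. Labels and shifts of subsets are obtained by addition. Let $e_1,e_2$ be the unit vectors, and put

$$u_i=(1,i),\qquad y^*=(\nu h^2,\nu h^3),\qquad H_i=\begin{cases}\nu h^2,&1\le i\le M,\\ h^2,&M<i\le h.\end{cases}$$

The *ordinary* items are:

- for each $i\in[1,h]$, one *main* item with label $H_iu_i$, whose shift is $g_i$ if $i\le M$ and $s_{i-M}$ otherwise;
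- for each $i\in[1,h]$, exactly $H_i$ *companion* items with label $u_i$ and shift $0$;
- for $j=1,2$, exactly $\nu h^3$ *unit* items with label $e_j$ and shift $0$.

Let $Y$ be the sum of their labels. Define

$$R=1+\max\{Y_1,Y_2\},\qquad\ell(v)=v_1+Rv_2,\qquad\eta=6\mu,$$

$$\alpha=(R,R+1),\qquad\gamma=2\alpha+(1,1).$$

Vectors are compared componentwise. We have $y^*\le Y\le\alpha$, and $\ell$ is injective on the integer vectors $y$ with $0\le y\le Y$.

For $j=1,2$, add $\gamma_j$ *fillers* with label $e_j$ and $\gamma_j$ fillers with label $-e_j$. Each of these has the shift $\eta\ell(e_j)$.

Since $\det(\alpha,\gamma)=-1$, the vectors $\alpha,\gamma$ form a basis of $\mathbb Z^2$. Put $\omega^*=\ell(2\gamma+Y-\alpha-y^*)$ and define

$$\Phi(\gamma)=\eta\ell(\gamma-y^*)-2\mu,\qquad\Phi(\alpha)=-\Lambda-2\mu-\eta\omega^*,\qquad t_0=\Phi(y^*).$$

From $\gamma-y^*\ge\alpha+(1,1)$ we get

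$$\eta\ell(\alpha)\le\Phi(\gamma)\le\eta\ell(\gamma). \tag{5}$$

Consider any subset of the items. Let its ordinary items have the label $y$ and the shift $\theta$, so that $|\theta|<\mu$. Let the vectors $v^+$ and $v^-$ count its positive and negative fillers, so that $0\le v^\pm\le\gamma$. Its value is

$$z=\Phi(\pi)+\eta\omega+\theta,\qquad\text{where }\ \pi=y+v^+-v^-,\quad\omega=\ell(v^++v^-). \tag{6}$$

The number of items, the entries of $\pi$ and the number $\omega$ are bounded in absolute value by a fixed polynomial in $h$. We take $\Pi$ large enough for all estimates below. In particular, (6) gives (b).

*Proof of (a).* The subsets of ordinary items with label $y^*$ have exactly the shifts in $Z$. Indeed, any set of main items with $i>M$, and any single main item with $i\le M$, can be completed to the label $y^*$ by unit items. Conversely, a main item with $i\le M$ exhausts the first coordinate of $y^*$ and excludes all other main items.

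It remains to show that every other subset has $z-t_0>\mu$ or $z-t_0<-\Lambda$. Write $\pi=y^*+a\alpha-c\gamma$. The integers $a,c$ are polynomially bounded in $h$, and

$$z-t_0=a\Phi(\alpha)-c\Phi(\gamma)+\eta\omega+\theta.$$

This differs from $-a\Lambda$ by at most $\mu$ times a fixed polynomial in $h$. For sufficiently large $\Pi$, this settles all cases except $a=0$ and $a=1$.

Let $a=0$. If $c\le0$, then (5) gives $z-t_0\ge\eta+\theta>\mu$ unless $c=\omega=0$. In that exceptional case the subset has no fillers and has the label $y^*$. If $c\ge1$, then

$$\omega\ge\ell(v^-)\ge-\ell(\pi)\ge c\,\ell(\gamma-y^*),$$

and so $z-t_0\ge2c\mu+\theta>\mu$.

Let $a=1$. Then

$$z-t_0=-\Lambda-2\mu+\theta+\eta(\omega-\omega^*)-c\Phi(\gamma),$$

so it suffices to show $\eta(\omega-\omega^*)\le c\Phi(\gamma)$. We have the two bounds

$$\omega=2\ell(v^+)+\ell(y)-\ell(\pi)\le\omega^*+c\,\ell(\gamma),\qquad\omega\le2\ell(\gamma)\le\omega^*+\ell(\alpha).$$

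For $c\le0$, combine the first with the right inequality of (5). For $c\ge1$, combine the second with the left inequality. This proves (a).

*Proof of (c).* Call a subset *mixed* if there are $i<j<l$ such that it contains the main items $i$ and $l$ but not $j$, or contains $j$ but neither $i$ nor $l$. We claim that for a mixed subset and every $v\in\{\pm e_1,\pm e_2\}$, some set of ordinary items has the label $y+v$.

The main item $i$ and its companions contribute a label $x_iu_i$, and every $x_i\in[0,2H_i]$ is possible. If the main item is chosen, $x_i$ can be lowered by up to $h^2$. Otherwise it can be raised by up to $h^2$. With $d=j-i$, we have

$$de_1=ju_i-iu_j,\qquad de_2=u_j-u_i,\qquad0=(l-j)u_i-(l-i)u_j+(j-i)u_l.$$

Add $h$ or $-h$ times the last identity to the expression for $dv$. For the appropriate choice of sign, all three coefficients have the permitted direction and absolute value at most $h^2$. Hence the label can be changed by $dv$ without touching the unit items.

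If adding or removing one unit item changes the label by $v$, the claim is clear. Otherwise all unit items of this coordinate can be switched in the direction $-v$. We switch $d-1$ of them and then change the label by $dv$. This proves the claim.

Now let $z\notin t_0+Z$ be the value of a subset. There are four cases.

1. *The subset is not mixed.* Its main items form an initial or a final segment of $[1,h]$, so $\theta$ has at most $2h$ possible values. By (6), only polynomially many values $z$ arise. These are the exceptions in (c).

2. *The subset is mixed and contains a filler with label $v$.* Remove this filler and replace the ordinary items by a set with label $y+v$ and some shift $\theta'$. The total label is unchanged. The new value $z'$ satisfies
$$z-z'=\eta|\ell(v)|+\theta-\theta'\in[4\mu,\ \eta R+2\mu].$$

3. *There are no fillers, and $\Delta=\ell(y-y^*)$ is positive.* Take no ordinary items, $v^+=0$ and $v^-=\gamma-y$. This subset has the label $y-\gamma$ and the value $z'=\Phi(y)+2\mu-\eta\Delta$. Hence
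$$z-z'=\eta\Delta-2\mu+\theta\in[3\mu,\ \eta\ell(Y)].$$

4. *There are no fillers, and $\Delta$ is negative.* Take all ordinary items, with shift $\theta'$, together with $v^+=\gamma$ and $v^-=\gamma-\alpha+Y-y$. Note that $0\le v^-\le\gamma$. This subset has the label $y+\alpha$ and the value $z'=\Phi(y)-\Lambda-2\mu-\eta\Delta+\theta'$. Hence
$$z-z'=\Lambda+2\mu+\eta\Delta+\theta-\theta'\in[\Lambda-\eta\ell(Y),\ \Lambda-2\mu].$$

A subset without fillers and with $\Delta=0$ has $y=y^*$, so its value lies in $t_0+Z$. The four cases are therefore exhaustive. For sufficiently large $\Pi$, the three ranges above lie in $[\mu,\Lambda-2\mu]$. □

We use ETH in the following form, which follows from the sparsification lemma [14]: 3-SAT with $T$ variables and clauses in total has no deterministic algorithm with running time $2^{o(T)}$.

**Theorem 3** *(a) Under ETH, no deterministic algorithm solves every instance of (1) in time $(L+k)^{o(\log(L+k))}$.*

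*(b) Problem (2) is NP-hard, even on instances in which $k$ is bounded by a fixed polynomial in $L$.*

*Both statements already hold for deciding whether $F(A)=A$.*

**Proof.** Take a 3-SAT formula with $T$ variables and clauses in total. Introduce a binary unknown for each literal and require that complementary literals add up to $1$. For each clause, require that its literals and two new binary unknowns add up to $3$. These $T$ equations are solvable if and only if the formula is satisfiable. Both sides of each equation always lie in $[0,5]$.

Fix an integer $b\ge1$. Divide the equations into groups of at most $b$, and add up each group with the multipliers $1,6,\dots,6^{b-1}$. This gives an equivalent system

$$\sum_{i=1}^{\nu}c_{ri}x_i=d_r\quad(0\le r\le m-2),\qquad x\in\{0,1\}^\nu, \tag{7}$$

where $m=\lceil T/b\rceil+1$ and $\nu=2T$. Both sides always lie in $[0,6^b-1]$. Put $K=3\cdot6^b$, define $U$ and $\varphi$ as in Section 4, and let

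$$s_i=3\sum_rc_{ri}U^r,\qquad\tau=3\sum_rd_rU^r,\qquad s(x)=\sum_is_ix_i.$$

Then $\tau$ and all $s(x)$ lie in $[0,U^{m-1}]\subseteq[0,\varphi]$.

Choose a type of base set and take $G$ from Lemma 9. This set does not depend on $\kappa$. Let $g_1,\dots,g_M$ be the elements of $\tau+G$, and put

$$h=\nu+M,\qquad\mu=\varphi+\sum|s_i|+\sum|g_i|.$$

Choose the least $\kappa\ge1$ with $\Lambda\ge\mu(\Pi(h)+4)$, and apply Lemma 10. Our instance consists of the projects of $P$ and of the integers from that lemma, the latter as indivisible projects. The budget is $A=t_0+\tau$. Thus $S=\Sigma+P$.

*Correctness.* By Lemma 10(a) and $P\subseteq[0,\Lambda]$, we have $A\in S$ if and only if $\tau\in Z+P$. Lemma 9 excludes $\tau\in g_i+P$. By Lemma 7 and $0\in P$, we have $\tau-s(x)\in P$ if and only if $x$ solves (7). So $F(A)=A$ if and only if the formula is satisfiable.

*Number of blocks.* Let $\Sigma_0$ be the set of exceptions in Lemma 10(c). Since $\mu\ge\varphi$, every exposed element of $\Sigma$ lies in $\Sigma_0$, lies in $A+G$, or has the form $t_0+s(x)$. Put

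$$Q=(\Sigma_0+P)\cup(A+G+P)\cup(S\cap\{A\})\subseteq S.$$

For $p\in P\cap[0,\varphi]$, we have $t_0+s(x)+p-A\in[-U^{m-1},2\varphi]$. By Lemma 9, the point $t_0+s(x)+p$ therefore lies in $Q$. Since $\Lambda-2\varphi\ge2\mu$, Lemmas 8 and 10(b) give

$$k\le\beta(S)\le2\bigl(\Pi(h)+(\Pi(h)+M)\beta(P)+1\bigr). \tag{8}$$

This bound holds whether or not the formula is satisfiable. Moreover, $h=O(T+mK)$. The input length and the construction time are polynomial in $T+K$.

For (a), use type I and $b=\lceil\sqrt T\rceil$. Then $K$ and $\beta(P)\le3\cdot5^m$ are $2^{O(\sqrt T)}$, so (8) gives $L+k\le2^{O(\sqrt T)}$. An algorithm with the stated running time would solve 3-SAT in time $2^{o(T)}$.

For (b), use type II and $b=1$. Then $K=18$ and $\beta(P)\le T+2$. The reduction takes polynomial time, and (8) bounds $k$ by a polynomial in $T\le L$. □

## 6 Concluding Remarks

For Subset Sum, a Bellman function with few linear pieces guarantees that the graphical algorithm is fast, provided that the projects are sorted. The guarantee is quasi-polynomial, and under ETH no algorithm can make it polynomial. For Interval Subset Sum, a quasi-polynomial guarantee would give quasi-polynomial algorithms for all of NP.

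The difference comes from symmetry. With indivisible projects, every cut doubles the number of blocks, so gaps can be nested at only $O(\log k)$ scales. With minimal and maximal amounts, each further scale costs just one block.

For (1), the best possible exponent of $L+k$ remains open between $\log(L+k)$ and $\log^2(L+k)$. The second logarithm enters only through Lemma 4. A bound of $(2nk)^{O(\log 2k)}$ on the lists would match Theorems 2 and 3(a).

## References

[1] E.R. Gafarov, A. Dolgui, A.A. Lazarev and F. Werner, Solving an Investment Optimization Problem by an Improved Graphical Approach, preprint, 2013.

[2] A.A. Lazarev and F. Werner, A Graphical Realization of the Dynamic Programming Method for Solving NP-hard Combinatorial Problems, *Computers & Mathematics with Applications*, Vol. 58, No. 4, 2009, 619–631.

[3] R. Bellman, *Dynamic Programming*, Princeton University Press, 1957.

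[4] K. Bringmann and V. Nakos, Top-k-Convolution and the Quest for Near-Linear Output-Sensitive Subset Sum, *Proceedings of STOC*, 2020.

[5] K. Bringmann, N. Fischer and V. Nakos, Beating Bellman's Algorithm for Subset Sum, *Proceedings of SODA*, 2025.

[6] Z. Galil and O. Margalit, An Almost Linear-Time Algorithm for the Dense Subset-Sum Problem, *SIAM Journal on Computing*, Vol. 20, 1991, 1157–1189.

[7] K. Bringmann and P. Wellnitz, On Near-Linear-Time Algorithms for Dense Subset Sum, *Proceedings of SODA*, 2021.

[8] A. Kothari, S. Suri and Y. Zhou, Interval Subset Sum and Uniform-Price Auction Clearing, *Proceedings of COCOON*, 2005.

[9] F. Bökler, M. Ehrgott, C. Morris and P. Mutzel, Output-sensitive Complexity of Multiobjective Combinatorial Optimization, arXiv:1610.07204, 2016.

[10] H. Nikoleit, A. Anand, A.M. Naredla and H. Röglin, The Art of Being Difficult: Combining Human and AI Strengths to Find Adversarial Instances for Heuristics, arXiv:2601.16849, 2026.

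[11] S. Kakeya, On the Partial Sums of an Infinite Series, *Science Reports of the Tôhoku Imperial University*, Vol. 3, 1914, 159–164.

[12] H. Kellerer, U. Pferschy and D. Pisinger, *Knapsack Problems*, Springer-Verlag, Berlin, 2004.

[13] A. Bartoszewicz, M. Filipczak and E. Szymonik, Multigeometric Sequences and Cantorvals, *Central European Journal of Mathematics*, Vol. 12, 2014, 1000–1007.

[14] R. Impagliazzo, R. Paturi and F. Zane, Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences*, Vol. 63, 2001, 512–530.
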